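# The Largest Deviation of a Learning Machine of Given VC-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik, Levin and Le Cun proposed to measure the VC-dimension $h$ through the expected maximal difference between the error rates on two samples of size $l$. We ask how large this difference can be. A sequence of finite function classes is constructed for which it is at least $2/\sqrt{\tau}-1/\tau$, in the limit $h\to\infty$ with $\tau=l/h\ge1$ fixed. In the same limit, no machine exceeds $(2.118+o(1))/\sqrt\tau$ as $\tau\to\infty$. The best asymptotic constant in the distribution-free $\sqrt{h/l}$ bound is thus determined to within 6%. Near $\tau=1$ the construction is optimal to leading order: the largest limiting deviation at $\tau=1+\varepsilon$ is $1-(1+o(1))\varepsilon^2/\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$.

## 1 Introduction.

The capacity of a learning machine limits how differently the machine can perform on two samples from one distribution. Let $\nu_1(f)$ and $\nu_2(f)$ be the error frequencies of a classifier $f$ on two independent samples of size $l$. For a class $F$ of classifiers, put

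$$\xi_l=\sup_{f\in F}\big(\nu_1(f)-\nu_2(f)\big).$$

In (Vapnik, Levin and Le Cun, 1994), $E\xi_l$ is bounded in terms of $\tau=l/h$, where $h$ is the VC-dimension of $F$. Those authors conjectured that a formula $\Phi(\tau)$ shaped like their bounds describes the expectation itself. They calibrated its constants on linear classifiers and used it to measure $h$.

Their proposal rests on the hope that a distribution-free bound can be tight, including its constants, even at moderate values of $l/h$. This raises an extremal question: what is the smallest function of $l/h$ that bounds the deviation of every machine?

The order of this function for large $\tau$ is known. The factor $\sqrt{\ln\tau}$ in the original bound can be removed, leaving $E\xi_l\le C\sqrt{h/l}$ (Dudley, 1978; Haussler, 1995). The constants produced by chaining are large. One recent explicit derivation, for the closely related Rademacher average, obtains 35 (Zhang, 2026).

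The usual examples give much smaller constants. A shattered set of $h$ points gives $1/\sqrt\pi$, and a random class of $2^h$ functions gives $\sqrt{\ln2}$. Functions on the line with $h-1$ sign changes give $\sqrt2$, as can be read from the description of Brownian extrema in (Neveu and Pitman, 1989). This is the best value we know how to extract from published rigorous work. Linear classifiers on Gaussian inputs have been studied by the non-rigorous replica method (Abbara et al., 2020).

At the other end of the range, the deviation of linear classifiers on inputs in general position stays near 1 up to $\tau=1$ (Cover, 1965). Beyond that point one can count the labelings that are close to realizable ones (Venkatesh and Psaltis, 1992; Brunel, Nadal and Toulouse, 1992). This count forces the deviation at $\tau=1+\varepsilon$ below 1 by at least about $\varepsilon^2/(2\ln(1/\varepsilon))$.

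Our main result is a construction that is nearly extremal at both ends. For large $\tau$ it raises the lower bound on $C$ to 2, and we show that the asymptotic constant cannot exceed $2.118$. Near $\tau=1$ it attains the exact leading term, which is twice the one given by the count above. These statements concern the limit $h\to\infty$, and the constructed machines are abstract finite classes.

Section 2 defines the extremal deviation. Section 3 describes the construction, and Section 4 compares it with bounds valid for all machines. Section 5 draws the consequences for measuring the VC-dimension. The three theorems are proved in the appendices.

## 2 The Extremal Deviation.

We write labels and outputs as $\pm1$. A *machine* is a class of functions together with a distribution $P(x)$ on its inputs. It is *finite* if the input space is finite and $P(x)$ is uniform. All suprema are assumed measurable.

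**Definition.** The extremal deviation is

$$\bar\Phi(\tau)=\limsup_{h\to\infty}\ \sup\ E\xi_{\lceil\tau h\rceil},$$

where the supremum is over all machines of VC-dimension at most $h$ and all label distributions $P(\omega|x)$.

It is convenient to work with independent uniform signs $\sigma_i$. Put

$$r_n(F)=E\sup_{f\in F}\sum_{i=1}^n\sigma_if(x_i).$$

Then $r_0=0$ and $r_n\le r_{n+1}\le r_n+1$. The following reduction is standard; compare (Bartlett and Mendelson, 2002).

**Lemma 1.** *For every machine and every $P(\omega|x)$,*

$$\Big|E\xi_l-\frac{r_{2l}(F)}{2l}\Big|\le\frac1{\sqrt{2l}}.$$

*Proof.* Let $\pi_i$ equal $1$ on the first sample and $-1$ on the second. Then $2l\,\xi_l=\sup_f\sum_i(-\pi_i\omega_i)f(x_i)$. By exchangeability, the expectation is unchanged if $\pi$ is a uniformly random balanced vector.

Such a vector is obtained from $\sigma$ by reversing $|\sum_i\sigma_i|/2$ randomly chosen majority signs. This changes the supremum by at most $|\sum_i\sigma_i|$, whose mean is at most $\sqrt{2l}$. Finally, the signs $-\sigma_i\omega_i$ are uniform, independent, and independent of the inputs. ∎

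Our bounds are expressed through two functions. The first is

$$s(u)=\begin{cases}u\ln2&0\le u\le2,\\ u\ln u-(u-1)\ln(u-1)&u\ge2.\end{cases}$$

It is increasing and concave, and $s(u)\le\ln u+1$ for $u\ge1$. By Sauer's lemma (Sauer, 1972), the number of labelings of $m$ points realized by a class of VC-dimension at most $h$ is at most

$$\sum_{i\le h}\binom mi\le e^{h\,s(m/h)}.\tag{1}$$

The second is the rate function of a sum of random signs,

$$D(a)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}.\tag{2}$$

It increases from $0$ to $\ln2$ on $[0,1]$. If $H$ denotes the binary entropy in nats, then $D(1-2p)=\ln2-H(p)$.

## 3 Machines with a Large Deviation.

Let $J(u)\in(0,1]$ be the solution of $D(J(u))=s'(u)$. The function $J$ is continuous and nonincreasing, and equals 1 for $u\le2$. Define

$$\rho(u)=\int_0^uJ(v)\,dv,\qquad\Psi(\tau)=\frac{\rho(2\tau)}{2\tau}.\tag{3}$$

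**Theorem 1.** *There is a sequence of finite machines $F_h$, of VC-dimension at most $h$, such that for every fixed $\tau>0$ and every choice of the label distributions,*

$$\liminf_{h\to\infty}E\xi_{\lceil\tau h\rceil}\ge\Psi(\tau).$$

*Here $\Psi(\tau)=1$ for $\tau\le1$, and*

$$\Psi(\tau)\ge\frac2{\sqrt\tau}-\frac1\tau\qquad\text{for }\tau\ge1.\tag{4}$$

The same sequence serves for all $\tau$, as it would in a measurement, where the machine is fixed and the sample size varies.

The machines are obtained by repeating one operation. Its input is a finite machine $G$ of VC-dimension at most $h_0$, and two parameters $0<\theta\le1/4$ and $0<\beta\le1/8$. For $h$ much larger than $h_0$, put

$$B=\Big\lfloor\frac{(1-2\beta)h}{h_0}\Big\rfloor,\qquad N=\big\lfloor e^{(1-2\beta)\theta h}\big\rfloor,\qquad M=h^7.$$

**Step 1 (copies).** An input of the machine $G^B$ is a pair $(b,z)$, where $b$ is uniform on $\{1,\dots,B\}$ and $z$ is an independent input of $G$. Its functions are $g(b,z)=g_b(z)$, with $g_1,\dots,g_B\in G$ chosen freely.

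**Step 2 (branches).** An input of the machine $\tilde F$ is a vector $x=(x(1),\dots,x(N))$ with independent coordinates. With probability $\theta$, the coordinate $x(j)$ is a symbol $*$, and we say that $x$ is *frozen* in branch $j$. Otherwise $x(j)=(b,z,\chi)$, where $(b,z)$ is an input of $G^B$ and $\chi$ is an independent uniform sign. The functions are indexed by a branch $j$ and by $g\in G^B$:

$$f_{j,g}(x)=\begin{cases}+1&\text{if }x(j)=*,\\ \chi\,g(b,z)&\text{if }x(j)=(b,z,\chi).\end{cases}$$

**Step 3 (restriction).** Draw $M$ independent inputs $x^1,\dots,x^M$ of $\tilde F$. The new machine $F$ has the uniform distribution on $\{1,\dots,M\}$ and the functions $i\mapsto f_{j,g}(x^i)$.

The choice among exponentially many branches lets $F$ match the labels of the frozen points well. Two obstacles together keep its VC-dimension below $h$. Label $h$ points at random, with only a small proportion of $+1$'s. The frozen points rule out all but $O(h\ln h)$ branches on average. In each remaining branch the copies of $G$ receive too many points, and the labeling is realizable only with exponentially small probability.

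The second obstacle needs no information about which labelings $G$ fails to realize. The operation can therefore be applied to its own output.

**Remark.** Random families of sets with small VC-dimension are familiar from lower bounds for $\varepsilon$-nets (Komlós, Pach and Woeginger, 1992). Choosing the best random branch at each of many levels is the mechanism of the generalized random energy model (Derrida, 1985). The ingredient added here is the insertion of many small copies between successive levels, which prevents the dimensions of the levels from adding up.

## 4 Bounds for All Machines.

We compare $\Psi$ with $\bar\Phi$ in three ranges.

**Case 1 ($\tau\le1$).** The trivial bound $\xi_l\le1$ is attained, so $\bar\Phi=\Psi=1$.

**Case 2 ($\tau$ slightly above 1).** Here the construction is optimal to leading order.

**Theorem 2.** *As $\varepsilon\downarrow0$,*

$$1-\bar\Phi(1+\varepsilon)\ \sim\ 1-\Psi(1+\varepsilon)\ \sim\ \frac{\varepsilon^2}{\ln(1/\varepsilon)}.$$

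**Case 3 ($\tau$ large).** Put

$$C_0=\frac{2\ln(1+\sqrt2)}{\sqrt{\ln2}}=2.1172\ldots,\qquad\delta(\tau)=\frac32\Big(\frac{\ln2\tau+1}{2\tau}\Big)^{2/3}.$$

**Theorem 3.** *For every machine of VC-dimension at most $h$, where $h\ge1$, every $P(\omega|x)$, and every $l$ with $\tau=l/h\ge1/2$,*

$$E\xi_l\le\frac{C_0}{\sqrt\tau}+\delta(\tau)+\frac1{\sqrt{2l}}.$$

Since $\sqrt\tau\,\delta(\tau)\to0$, Theorems 1 and 3 give

$$2\le\liminf_{\tau\to\infty}\sqrt\tau\,\bar\Phi(\tau)\le\limsup_{\tau\to\infty}\sqrt\tau\,\bar\Phi(\tau)\le C_0<2.118.\tag{5}$$

The role of Theorem 3 is to show how little room the construction leaves, and its proof uses existing tools. The idea of relating a Gaussian supremum to an estimation problem, integrated over noise levels, is taken from (Pathak and Zhivotovskiy, 2026; Zadik, 2026). Two-sided comparisons of this kind with explicit factors appear in (arXiv:2612.31552). The comparison between Gaussian noise and erasures is an instance of the "more capable" ordering of (Körner and Marton, 1977).

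The same constants apply when $l$ tends to infinity first, as it does in the Kolmogorov–Smirnov law. Let $A(h)$ be the supremum of $\limsup_{l\to\infty}\sqrt l\,E\xi_l$ over machines of VC-dimension at most $h$ and over label distributions. The following is proved in Appendix 3.

**Corollary.** *As $h\to\infty$, $\ (2-o(1))\sqrt h\le A(h)\le(C_0+o(1))\sqrt h$.*

## 5 Consequences for Measuring the VC-dimension.

Table 1 compares (4) with the formula $\Phi$ of (Vapnik, Levin and Le Cun, 1994), evaluated with their constants $a=0.16$ and $b=1.2$. The values of $l/h$ lie in the range of their experiments.

| $l/h$ | 2 | 8 | 32 |
|---|---|---|---|
| Fitted formula $\Phi$ | 0.49 | 0.22 | 0.10 |
| Lower bound (4) | 0.91 | 0.58 | 0.32 |

Table 1: The fitted formula and the limiting deviation guaranteed by Theorem 1.

Any function of $l/h$ that bounds the deviation of all machines must lie above the second row. Passing to their *effective* VC-dimension does not avoid the examples, since it never exceeds the VC-dimension.

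The theorems also determine how much dimension a single value of the deviation can certify. Suppose that $E\xi_l=\xi$, where $\xi\to0$ and $l\xi^2\to\infty$. Then every machine satisfies

$$h\ge(C_0^{-2}-o(1))\,l\xi^2,\qquad C_0^{-2}=0.223\ldots\tag{6}$$

This is trivial if $l/h$ stays bounded, and follows from Theorem 3 if $l/h\to\infty$. By Theorem 1, with $\tau$ growing sufficiently slowly, the coefficient in (6) cannot be raised above $1/4$.

## 6 Conclusion

We have constructed machines whose limiting deviation is at least an explicit function $\Psi(l/h)$. For $l/h\le1$ this function is the best distribution-free bound. Just above $l/h=1$ it gives the exact leading term of that bound, and as $l/h\to\infty$ it gives the bound to within 6%.

We have not closed the gap between $2$ and $C_0$, and we do not know whether $\bar\Phi=\Psi$. Each repetition of the operation greatly increases the dimension, so the construction gives no useful estimate for small $h$. We make no claim that linear classifiers can approach $\Psi$.

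## 7 Appendix 1. Proof of Theorem 1.

Fix $U\ge2$. In the three lemmas below, $G$, $\theta$ and $\beta$ are fixed and $h\to\infty$.

**Lemma 2.** *For all large $h$, the points in Step 3 can be chosen so that $F$ has VC-dimension less than $h$, and $|r_n(F)-r_n(\tilde F)|\le1$ for all $n\le Uh$.*

*Proof.* For a set $S$ of $h$ indices, let $\phi_j(S)$ be the number of its points frozen in branch $j$. These are independent binomial variables with parameters $h$ and $\theta$. The variables $Y_j=(2\beta)^{\phi_j(S)}$ lie in $[0,1]$, and

$$EY_j=(1-(1-2\beta)\theta)^h\le1/N.$$

Since $e^y\le1+2y$ on $[0,1]$, we have $E\exp(\sum_jY_j)\le e^2$. Apply Markov's inequality to each of the at most $M^h$ sets $S$. With probability at least $1-1/M$,

$$\sum_{j=1}^N(2\beta)^{\phi_j(S)}\le2+(h+1)\ln M\qquad\text{for every }S\text{ of size }h.\tag{7}$$

Assume (7), and fix $S$. Label its points independently, giving each the label $+1$ with probability $\beta$. We bound the probability that branch $j$ realizes this labeling.

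First, its $\phi_j=\phi_j(S)$ frozen points must all receive $+1$. This has probability $\beta^{\phi_j}$.

Next, let $m_b$ be the number of unfrozen points of $S$ that branch $j$ sends to copy $b$. Form from them $\lfloor m_b/(h_0+1)\rfloor$ disjoint groups of size $h_0+1$. The total number of groups is at least

$$\sum_{b=1}^B\frac{m_b-h_0}{h_0+1}=\frac{h-\phi_j-Bh_0}{h_0+1}\ge\frac{2\beta h-\phi_j}{h_0+1}.$$

On each group there is a labeling that the branch cannot realize. If the inputs $z$ in the group are distinct, this follows from the VC-dimension of $G$. If two coincide, the product of the corresponding outputs is fixed. The forbidden labeling has probability at least $\beta^{h_0+1}$, independently for the different groups and independently of the frozen points.

Put $\kappa=\beta^{h_0+1}/(h_0+1)$, so that $\kappa<\ln2$. Branch $j$ realizes the labeling with probability at most

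$$\beta^{\phi_j}e^{-\kappa(2\beta h-\phi_j)}\le(2\beta)^{\phi_j}e^{-2\kappa\beta h}.$$

By (7), the probability that some branch realizes it is at most $(2+7(h+1)\ln h)e^{-2\kappa\beta h}$. This is less than 1 for large $h$. Hence no set of size $h$ is shattered.

It remains to compare $r_n(F)$ with $r_n(\tilde F)$. The former is an average, over $n$-tuples of indices, of the quantities

$$E_\sigma\max_{f\in\tilde F}\sum_{k=1}^n\sigma_kf(x^{i_k})\in[0,n].$$

A tuple of distinct indices contributes $r_n(\tilde F)$ in expectation, so $|Er_n(F)-r_n(\tilde F)|\le n^3/M$. Changing one of the $M$ points changes $r_n(F)$ by at most $n^2/M$. By the Efron–Stein inequality, its variance is at most $n^4/M$.

Chebyshev's inequality and a union bound over $n\le Uh$ give the required approximation with probability tending to 1. Some choice of the points therefore satisfies it together with (7). ∎

**Lemma 3.** *Fix $\varepsilon,\mu>0$, and assume $2\beta\le\mu$ and $2U\theta\le\mu$. Let $u=n/h\in[\varepsilon,U]$, and let $a\in[0,1]$ satisfy*

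$$u\,(1-e^{-D(a)})\le1-3\mu.\tag{8}$$

*Put $t=\theta ue^{-D(a)}$. Then there is an integer $m\in[h(u-t),n]$ such that, uniformly in $n$ and $a$,*

$$r_n(\tilde F)\ge hta+r_m(G^B)-o(h).$$

*Proof.* Put

$$w_\pm=(1\pm a)e^{-D(a)}\in[0,2],\qquad k_\pm=\lfloor\theta w_\pm n/2\rfloor,\qquad m=n-k_+-k_-.$$

Then $k_++k_-\le ht$ and $k_+-k_-\ge hta-1$. Call a branch *good* if it freezes exactly $k_+$ sample points with $\sigma_i=1$ and exactly $k_-$ with $\sigma_i=-1$. Given $\sigma$, the branches are good independently of one another.

Let $K(p)=p\ln\frac p\theta+(1-p)\ln\frac{1-p}{1-\theta}$. A binomial variable with parameters $n'$ and $\theta$ equals $k$ with probability at least $e^{-n'K(k/n')}/(n'+1)$. With probability $1-o(1)$, each sign occurs in $\sigma$ within $n^{2/3}$ of $n/2$ times. For such $\sigma$, uniform continuity of $K$ shows that a branch is good with probability at least

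$$\exp\Big\{-\frac n2\big(K(\theta w_+)+K(\theta w_-)\big)-o(h)\Big\}.\tag{9}$$

For $0\le w\le2$, the inequality $\ln y\le y-1$ gives

$$K(\theta w)\le\theta(w\ln w+1-w)+\frac{\theta^2(1-w)^2}{1-\theta}\le\theta(w\ln w+1-w)+2\theta^2.$$

By (2), $w_+\ln w_++w_-\ln w_-=0$. Hence, using (8),

$$\frac n2\big(K(\theta w_+)+K(\theta w_-)\big)\le\theta n\big(1-e^{-D(a)}+2\theta\big)\le(1-2\mu)\theta h.$$

Since $N\ge\frac12e^{(1-\mu)\theta h}$, the product of $N$ and (9) tends to infinity. A good branch therefore exists with probability $1-o(1)$.

Condition on $\sigma$ and on which points are frozen in each branch, and select the first good branch. Its frozen points contribute $k_+-k_-$. The triples $(b,z,\chi)$ of its $m$ other points are still independent and have their original law. In particular, the products $\sigma_i\chi_i$ are independent uniform signs. Maximizing over $g$ thus contributes $r_m(G^B)$ in expectation.

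When there is no good branch, the supremum is at least $-n$. This event costs $o(h)$. ∎

For $c\ge0$, consider the following property of a machine of VC-dimension at most $h$:

$$r_n\ge h\big(c\,\rho(n/h)-\varepsilon\big)\qquad\text{for all }n\le Uh.\tag{10}$$

**Lemma 4.** *Suppose that $c\le1$ and that $G$ satisfies (10) with $h_0$ in place of $h$. Assume $1/h_0+\sqrt{2U/h_0}\le\varepsilon$ and $3\beta U\le\varepsilon$. Then, for large $h$ and all $m\le Uh$,*

$$r_m(G^B)\ge h\big(c\,\rho(m/h)-3\varepsilon\big).$$

*Proof.* For large $h$ we have $(1-3\beta)h\le Bh_0\le h$. The number $T$ of sample points in a given copy is binomial with parameters $m$ and $1/B$, and $r_m(G^B)=B\,Er_T(G)$.

Put $m_0=\lfloor mh_0/h\rfloor$. Then $m_0\le ET$, $m_0\le Uh_0$ and $\operatorname{Var}T\le2Uh_0$. Both $r_n$ and $\rho$ are nondecreasing and 1-Lipschitz, so

$$Er_T(G)\ge r_{m_0}(G)-\sqrt{2Uh_0}\ge h_0\big(c\,\rho(m/h)-2\varepsilon\big).$$

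Multiply by $B$ and use $\rho(m/h)\le U$. ∎

**Repeating the operation.** Call $c$ *attainable* if, for every $\varepsilon>0$ and all sufficiently large $h$, some finite machine of VC-dimension at most $h$ satisfies (10). The attainable numbers in $[0,1]$ form a closed interval containing 0. To show that 1 is attainable, it suffices to improve any attainable $c<1$.

Choose $c'\in(c,1)$ and put $a(u)=c'J(u)$. We have

$$D(a(u))<s'(u),\qquad u\,(1-e^{-s'(u)})=\min(u/2,1).$$

By compactness, there is $\mu\in(0,1/3)$ such that (8) holds with $a=a(u)$ for all $u\in[0,U]$. Decrease $\mu$ if necessary so that $(c'-c)J(U)\ge2\mu$. By uniform continuity of $J$, we can then choose $\theta\le\min(1/4,\mu/(2U))$ such that

$$c'J(u)-c\,J((1-\theta)u)\ge\mu\qquad\text{for all }u\in[0,U].\tag{11}$$

Now let $\varepsilon>0$. Choose $\beta\le\min(1/8,\mu/2,\varepsilon/(3U))$. Since $c$ is attainable, we can choose $h_0$ and $G$ as required in Lemma 4. Let $F$ be the machine given by Lemma 2.

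For $u=n/h\in[\varepsilon,U]$, Lemmas 2, 3 and 4 give

$$\frac{r_n(F)}h\ge t\,c'J(u)+c\,\rho(u-t)-3\varepsilon-o(1),$$

where $\theta u/2\le t\le\theta u$. Since $J$ is nonincreasing, $\rho(u-t)\ge\rho(u)-tJ((1-\theta)u)$. Using (11) and $\rho(u)\le u$, we obtain for large $h$

$$\frac{r_n(F)}h\ge c\,\rho(u)+\mu t-4\varepsilon\ge\Big(c+\frac{\mu\theta}2\Big)\rho(u)-4\varepsilon.$$

For $u<\varepsilon$ the last expression is negative, so it is a lower bound there too. The numbers $\mu$ and $\theta$ were chosen before $\varepsilon$. Hence $c+\mu\theta/2$ is attainable, and it follows that 1 is attainable.

This holds for every $U$. Letting $U\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $h$ gives a single sequence $F_h$. Lemma 1 then gives the first assertion of the theorem.

**Proof of (4).** By (2),

$$-\ln\Big(1-\frac{a^2}2\Big)-D(a)=\sum_{j\ge1}d_ja^{2j},\qquad d_j=\frac1{j2^j}-\frac1{2j(2j-1)}.$$

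The coefficients are nonnegative for $j\le3$ and negative for $j\ge4$. Their sum is zero, as one sees by taking $a=1$. For $0\le a\le1$ the series is therefore at least $a^6\sum_jd_j=0$.

Taking $a=\sqrt{2/u}$ gives $J(u)\ge\sqrt{2/u}$ for $u\ge2$. Integration gives $\rho(2\tau)\ge4\sqrt\tau-2$, which is (4). ∎

## 8 Appendix 2. Proof of Theorem 2.

We first expand $\Psi$. Write $J(2+2v)=1-2p(v)$. As $v\downarrow0$,

$$H(p(v))=\ln\frac{1+2v}{1+v}\sim v,\qquad\text{so}\qquad p(v)\sim\frac v{\ln(1/v)}.$$

Consequently,

$$1-\Psi(1+\varepsilon)=\frac1{1+\varepsilon}\int_0^\varepsilon2p(v)\,dv\sim\frac{\varepsilon^2}{\ln(1/\varepsilon)}.$$

Since $\bar\Phi\ge\Psi$, it remains to bound $\bar\Phi$ from above. Fix $\zeta\in(0,1)$, and for small $\varepsilon$ put

$$\lambda=\frac\varepsilon{\ln(1/\varepsilon)},\qquad\eta=\frac{(1-\zeta)\varepsilon^2}{2\ln(1/\varepsilon)}\le\frac\lambda2.$$

Let $n=2\lceil(1+\varepsilon)h\rceil$, and condition on the inputs. The machine realizes a set $V\subset\{\pm1\}^n$ of VC-dimension at most $h$. If $d(\sigma)$ is the Hamming distance from $\sigma$ to $V$, then $\max_{v\in V}\sigma\cdot v=n-2d(\sigma)$.

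Put $k=\lfloor\eta n\rfloor$ and $j=\lceil\lambda n\rceil$. Delete $j$ uniformly chosen positions, leaving $m=n-j$. Any given set of at most $k$ positions is deleted with probability at least $((j-k)/n)^k\ge(\lambda/2)^k$. If all the errors of a nearest vector are deleted, the remaining labeling is realizable.

For small $\varepsilon$ and large $h$ we have $m>2h$. Sauer's lemma and Hoeffding's inequality then give

$$P\{d(\sigma)\le k\}\,(\lambda/2)^k\le2^{-m}\sum_{i\le h}\binom mi\le\exp\Big\{-\frac{(m-2h)^2}{2n}\Big\}.$$

Hence, uniformly over machines and inputs,

$$\frac1n\ln P\{d(\sigma)\le k\}\le\eta\ln\frac2\lambda-\frac12\Big(\frac\varepsilon{1+\varepsilon}-\lambda\Big)^2+o(1)\qquad(h\to\infty).$$

As $\varepsilon\downarrow0$, the sum of the first two terms on the right is asymptotic to $-\zeta\varepsilon^2/2$. For every sufficiently small fixed $\varepsilon$, the probability therefore tends to zero. Lemma 1 gives $\bar\Phi(1+\varepsilon)\le1-2\eta$. Since $\zeta$ is arbitrary, the theorem follows. ∎

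## 9 Appendix 3. Proof of Theorem 3.

Condition on the $n=2l$ inputs, and let $V\subset\{\pm1\}^n$ be the set of realized vectors. With $g$ a standard Gaussian vector, put

$$r(V)=E\max_{v\in V}\sigma\cdot v,\qquad w(V)=E\max_{v\in V}g\cdot v.$$

We first bound $w(V)$. Let $v$ be a random vector distributed as the maximizer of $g\cdot v$, and let $Z$ be an independent standard Gaussian vector. Write $\mathcal I(\lambda)=I(v;\lambda v+Z)$ for the mutual information.

**From the supremum to information.** We claim that

$$w(V)\le\int_0^\infty\frac{\mathcal I(\lambda)}{\lambda^2}\,d\lambda.\tag{12}$$

Let $\mu_t$ be the law of $v+\sqrt t\,Z$. Let $W_2$ denote the quadratic Wasserstein distance and $\mathcal H$ the differential entropy. We use the evolution variational inequality for the heat equation (Ambrosio, Gigli and Savaré, 2008, Chapter 11). With our time scale, it states that for every law $\nu$ with finite second moment and finite entropy,

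$$\frac d{dt}W_2^2(\mu_t,\nu)\le\mathcal H(\mu_t)-\mathcal H(\nu)\qquad\text{for almost every }t>0.\tag{13}$$

Let $c(t)$ be the supremum of $E[Y\cdot g]$ over all couplings of $Y\sim\mu_t$ with $g$. Then $c(0)=w(V)$. The Cauchy–Schwarz inequality gives

$$|c(t)-c(t')|\le n\,|\sqrt t-\sqrt{t'}|,\qquad c(t)\le n\sqrt{1+t}.$$

In particular, $c$ is absolutely continuous on bounded intervals. If $\nu$ is the law of $\sqrt y\,Z$, then

$$W_2^2(\mu_t,\nu)=n(1+t+y)-2\sqrt y\,c(t),\qquad\mathcal H(\mu_t)-\mathcal H(\nu)=\mathcal I(t^{-1/2})+\frac n2\ln\frac ty.$$

Apply (13) for all rational $y>0$, and let $y\to t$. For almost every $t$,

$$\frac d{dt}\big(c(t)-n\sqrt t\big)\ge-\frac{\mathcal I(t^{-1/2})}{2\sqrt t}.$$

Integrate over $(0,\infty)$, using $\limsup_{t\to\infty}(c(t)-n\sqrt t)\le0$. The substitution $\lambda=t^{-1/2}$ gives (12).

**From information to the growth function.** By (2), $D(a)\le a^2\ln2$, or equivalently $H(p)\ge4p(1-p)\ln2$. Consider a single sign $y$ that equals 1 with probability $p$. Since the Gaussian law maximizes entropy at a given variance,

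$$I(y;\lambda y+Z_1)\le\tfrac12\ln\big(1+4p(1-p)\lambda^2\big)\le\frac{\lambda^2}{2\ln2}H(p).$$

This information is also at most $H(p)$. It is therefore at most $qH(p)$, where $q=\min(1,\lambda^2/(2\ln2))$. The latter is exactly the information obtained when $y$ is revealed with probability $q$ and erased otherwise.

Replace the observations $Y_i=\lambda v_i+Z_i$ by such erasure observations, one at a time. If $O$ denotes the current observations of the other coordinates, then

$$I(v;O,Y_i)=I(v;O)+I(v_i;Y_i\mid O).$$

The one-dimensional inequality, applied conditionally on $O$, shows that no replacement decreases the information.

Let $S$ be the set of revealed coordinates. It is independent of $v$, and $E|S|=qn$. Given $S$, the information is the entropy of the restriction of $v$ to $S$. By (1), and since $s$ is concave and increasing,

$$\mathcal I(\lambda)\le h\,Es(|S|/h)\le h\,s\Big(\frac{\lambda^2n}{2h\ln2}\Big).$$

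Insert this into (12), and substitute $u=\lambda^2n/(2h\ln2)$:

$$w(V)\le\sqrt{\frac{nh}{2\ln2}}\int_0^\infty\frac{s(u)}{2u^{3/2}}\,du.$$

Two integrations by parts evaluate the integral as

$$-2\int_0^\infty\sqrt u\,s''(u)\,du=\int_2^\infty\frac{2\,du}{\sqrt u\,(u-1)}=4\ln(1+\sqrt2).$$

Since $n=2\tau h$, we have proved

$$w(V)/n\le C_0/\sqrt\tau.\tag{14}$$

**From Gaussian variables to signs.** We use Lindeberg's replacement with a smoothed maximum, as in (Chatterjee, 2005). For $\gamma>0$, the function

$$Q(z)=\gamma^{-1}\ln\sum_{v\in V}e^{\gamma z\cdot v}$$

lies between $\max_vz\cdot v$ and $\max_vz\cdot v+L/\gamma$, where $L=h(\ln2\tau+1)\ge\ln|V|$. Its third derivative in any one coordinate is $\gamma^2$ times the third central moment of a sign, and so is at most $\gamma^2$ in absolute value.

The first two moments of $\sigma_i$ and $g_i$ agree. Replacing one by the other therefore changes $EQ$ by at most $\gamma^2(1+E|g_i|^3)/6\le\gamma^2/2$. Taking $\gamma=(L/n)^{1/3}$, we get

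$$|r(V)-w(V)|\le\frac L\gamma+\frac{n\gamma^2}2=n\,\delta(\tau).\tag{15}$$

Combine (14) and (15), average over the inputs, and apply Lemma 1. This proves Theorem 3. ∎

**Proof of the Corollary.** Theorem 3 gives $A(h)\le C_0\sqrt h+1/\sqrt2$.

For the lower bound, fix an integer $\tau\ge1$ and put $n=2\tau h$. By Theorem 1 and Lemma 1, on some sample the machine $F_h$ realizes a set $V$ with $r(V)\ge n(\Psi(\tau)-o(1))$. Regard $V$ as a finite machine on $\{1,\dots,n\}$, with independent uniform labels. For this machine $E\xi_l=r_{2l}/(2l)$, and the central limit theorem in $R^n$ gives $\sqrt l\,E\xi_l\to w(V)/\sqrt{2n}$ as $l\to\infty$. By (15),

$$\liminf_{h\to\infty}\frac{A(h)}{\sqrt h}\ge\sqrt\tau\,\big(\Psi(\tau)-\delta(\tau)\big).$$

Let $\tau\to\infty$ and use (4). ∎
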